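# Adaptive tracking MPC away from steady state: a sharp smoothness threshold for online linear system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for model predictive control (MPC) of unknown nonlinear systems with moving-window linear models rely on slow motion near the steady-state manifold. This paper determines when the linearization can be identified during fast motion. We consider continuous-time control-affine systems with bounded inputs, whose state is measured with sampling period $T_s$ and error at most $\nu$. Near a regular non-equilibrium state of a smooth system, let $r\ge2$ be the nesting depth of Lie brackets needed to span the state space. Among models with bounded Hölder norm of order $s\geq 2$, suitably excited data determine the Jacobian as $T_s,\nu\to0$ if and only if $s>r$. If brackets of length $r$ already span, as for feedback linearizable systems, the optimal error for $s>r$ has order $\max\{T_s,\nu^{1/(s+1)}\}^{s-r}$, and least squares on a fixed number of samples attains it. In this case, an adaptive scheme with probing reproduces the model-based closed loop of any Lipschitz MPC law, without slowing it down. For $s\le r$, no deterministic controller can guarantee this if the law is sensitive to the hidden part of the Jacobian. A curvature bound is insufficient already for a triple integrator.

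## 1 Introduction

Predictive controllers can be built from measured data in two ways. Direct schemes combine recorded trajectories through the Fundamental Lemma [5, 20], whereas indirect schemes first identify a model. For nonlinear systems with a known finite-dimensional parametrization, adaptive MPC has strong guarantees [11]. Without a parametrization, an attractive option is to keep refitting a linear model to the latest measurements, since each step then needs only a convex program.

This option was analyzed by Berberich et al. [3] in the direct setting and by Strelnikova, Köhler and Berberich [17] in the indirect one. Both works imitate the model-based scheme [2], which predicts with the true linearization. They prove practical stability for $C^2$ dynamics, assuming persistently exciting closed-loop data and slow motion close to the steady-state manifold.

Slowness serves to keep the data window small. Fast sampling also makes the window small, so one may hope that it gives the model-based behavior at any speed. However, with $n$ states and $m<n-1$ bounded inputs, a window of duration $\tau$ extends only $O(\tau^2)$ in some direction. This is also the order of the linearization error, so the standard least-squares bound does not improve as $\tau\to0$.

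In this paper, we show that the obstruction is real and determine the smoothness that removes it. Let $r$ and $\rho\ge r$ be the nesting depth and the length of the Lie brackets needed to span the state space. They agree for feedback linearizable systems. Let $s\geq2$ be the smoothness order and $\delta=\max\{T_s,\nu^{1/(s+1)}\}$.

1. **Recovery (Theorem 1).** For $s>\rho$, a Lipschitz MPC law and small $\delta$, an explicit adaptive scheme follows the model-based closed loop up to $O(\delta^{\min\{1,s-\rho\}})$ on finite horizons. If that loop is exponentially stable, the scheme is practically exponentially stable from the same compact set of initial states. It needs no slow motion, initial data or excitation assumption.
2. **Threshold (Theorems 2 and 3).** Consider a smooth system near a regular non-equilibrium state with $r\ge2$. One suitably excited trajectory determines the Jacobian among all $C^r$ models, and no short trajectory does so among $C^{r-1,1}$ models. For sampled data, the ambiguity can be made to vanish with $\delta$ exactly when $s>r$. Its optimal order is then $\delta^{s-r}$ if $r=\rho$.
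3. **Impossibility (Theorem 4).** At such a state, the lower bound carries over to the closed loop for every deterministic controller, provided that the MPC law depends on the hidden part of the Jacobian.

The closest earlier result on fast motion is due to Ornik, Israel and Topcu [13], who learn the *values* of Lipschitz vector fields from short probing. High-gain observers recover feedback-linearizing designs for systems in normal form [7]. The Jacobian at a fixed operating point can be learned from repeated, reinitialized experiments [21]. Single experiments are known to be informative for analytic systems [18] and have been studied for finite dictionaries [4]. We are not aware of an earlier smoothness threshold or matching rate for the Jacobian along one trajectory.

Several tools are borrowed. Regression on the iterated integrals of the Chen–Fliess expansion [6] appears in [9, 15]. The induction in Theorem 2(a) follows the argument with "truly rough" signals used for Hörmander-type theorems [8]. The lower bound uses canonical coordinates of the second kind [10] and Whitney's extension theorem [16]. A related gap between $C^{1,1}$ and $C^2$ occurs for characteristic sets in the Heisenberg group [1].

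Section 2 introduces the setting and the estimator, and Section 3 the MPC scheme. Section 4 contains the results and their proofs. An example follows in Section 5, and Section 6 concludes.

*Notation:* We write $\|\cdot\|$ for Euclidean and induced norms, $Z^\dagger$ for the pseudoinverse, $\sigma_{\min}(Z)=\lambda_{\min}(ZZ^\top)^{1/2}$, and $(\cdot)_+=\max\{\cdot,0\}$. For $q=\lceil s\rceil$, the Hölder norm $\|\varphi\|_s$ is the largest of the supremum norms of the partial derivatives of order at most $q-1$ and the $(s-q+1)$-Hölder constants of those of order $q-1$. For integer $s$ it is the $C^{s-1,1}$ norm, so $s=2$ means bounded curvature. *Smooth* means $C^\infty$ with all derivatives bounded. Since only bounded regions matter, such global bounds can be arranged by a cutoff. A vector field acts on functions by $X\varphi=D\varphi\,X$. Positive constants $c,C$ may change from line to line and never depend on $T_s$, $\nu$ or the input signal.

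## 2 Preliminaries

### 2.1 Problem setup

We consider the unknown system

$$
\dot x=f(x)+G(x)u=\sum_{i=0}^m u_iX_i(x),\qquad y=h(x),\tag{1}
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^p$, $X_0=f$, $u_0=1$, and $X_1,\dots,X_m$ are the columns of $G$. Inputs are measurable with values in a compact convex set $\mathbb U\subset\mathbb R^m$ with nonempty interior.

At the times $t\in T_s\mathbb N$, we measure $x^{\rm m}(t)$ and $y^{\rm m}(t)$, each with an arbitrary error of norm at most $\nu\ge0$. For a smoothness order $s\ge2$, define

$$
\delta=\max\{T_s,\nu^{1/(s+1)}\},\qquad \eta=T_s\lceil\delta/T_s\rceil\in[\delta,2\delta].\tag{2}
$$

The linearization at $(x,0)$ is described by

$$
\Theta(x)=\big(x,\ f(x),\ Df(x),\ G(x),\ h(x),\ Dh(x)\big).
$$

Our goal is to estimate $\Theta(x(t))$ online and to reproduce the closed loop of a controller that knows it.

### 2.2 System identification

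Let $w=i_1\cdots i_j$ be a word of length $|w|=j$ in the letters $0,\dots,m$, and write $X_w\varphi=X_{i_1}\cdots X_{i_j}\varphi$. At the current time $t$, define the iterated integrals of the input by

$$
I_\emptyset=1,\qquad I_{wi}(t')=\int_t^{t'}I_w(t'')u_i(t'')\,dt'',\qquad t'\le t.
$$

They serve as regressors for $|w|\le q=\lceil s\rceil$. Since they depend only on the input, their excitation can be designed offline.

**Lemma 1.** *There are $N$ and $d_1,\dots,d_N\in\{\pm e_1,\dots,\pm e_m\}$, depending only on $m$ and $q$, with $\sum_jd_j=0$ and the following property. Let $a>0$, $\bar u\in\mathbb U$ and*

$$
u=\bar u+ad_j\quad\text{on }[t-j\eta,\ t-(j-1)\eta),\qquad j=1,\dots,N.\tag{3}
$$

*Then $Z=[\eta^{-|w|}I_w(t-j\eta)]_{|w|\le q,\ 0\le j\le N}$ is independent of $t$ and $\eta$, and $\sigma_{\min}(Z)\ge\sigma_Z>0$ uniformly in $\bar u$.*

*Proof.* Identify the columns of $Z$ with elements of the algebra $\mathcal A$ of polynomials in noncommuting symbols $\omega_0,\dots,\omega_m$, truncated above degree $q$. The element $P=\sum_w\eta^{-|w|}I_w\omega_w$ solves $\eta\dot P=P\sum_iu_i\omega_i$ with $P(t)=1$. Hence column $j$ is

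$$
P_j=e^{-v_1}\cdots e^{-v_j},\qquad v_j=\omega_0+\sum_{i\ge1}(\bar u_i+ad_{j,i})\omega_i .
$$

The substitution $\omega_0\mapsto\omega_0+\sum_{i\ge1}\bar u_i\omega_i$, $\omega_i\mapsto a\omega_i$ is an automorphism of $\mathcal A$. For full rank, it therefore suffices to treat $\bar u=0$, $a=1$.

The finite products of the elements $e^{-(\omega_0\pm\omega_i)}$, including the empty product, span a subalgebra. It contains $\omega_0\pm\omega_i$, because the logarithm is a polynomial in $\mathcal A$. Thus it equals $\mathcal A$.

Suppose that $P_0,\dots,P_j$ do not yet span $\mathcal A$. Since $P_j$ is invertible, there is such a product $\Pi$ with $P_j\Pi$ outside their span. Append the corresponding inputs, and repeat until the columns span $\mathcal A$. Finally, append the negatives of all inputs used so far. The uniform bound follows from continuity in $\bar u$ and compactness of $\mathbb U$. ∎

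The estimator has two least-squares steps. The first is

$$
[\eta^{|w|}\hat c_w]_{|w|\le q}=[x^{\rm m}(t-j\eta)]_{j=0}^N\,Z^\dagger,\qquad
[\eta^{|w|}\hat c^{\,y}_w]_{|w|\le q}=[y^{\rm m}(t-j\eta)]_{j=0}^N\,Z^\dagger.\tag{4}
$$

We extend $\hat c$, $\hat c^{\,y}$ and $X$ linearly to combinations of words. A *bracket* is a letter or an expression $[\beta,\beta']=\beta\beta'-\beta'\beta$ formed from two brackets. Its *length* is its number of letters, and $X_\beta$ is the corresponding Lie bracket of vector fields.

Fix an integer $1\le\rho<s$ and let $\beta$ range over the brackets of length at most $\rho$. With $\hat V=[\hat c_\beta]_\beta$, the second step is

$$
\hat A=[\hat c_{\beta0}]_\beta\,\hat V^\dagger,\qquad \hat C=[\hat c^{\,y}_\beta]_\beta\,\hat V^\dagger,\tag{5}
$$

where $\beta0$ denotes concatenation with the letter $0$. The estimate of the linearization is

$$
\hat\Theta_t=\big(x^{\rm m}(t),\ \hat c_0,\ \hat A,\ [\hat c_1\cdots\hat c_m],\ y^{\rm m}(t),\ \hat C\big).\tag{6}
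$$

Step (5) fits the Jacobian along estimated bracket directions, which take the place of the raw state differences used in [17].

## 3 Adaptive tracking MPC without slow motion

We use the tracking formulation of [2, 12, 17], with a prediction step $T_p$ that is independent of $T_s$. Choose a probing amplitude $a>0$, a polytope $\mathbb U_a$ with $\mathbb U_a\pm ae_i\subseteq\mathbb U$ for all $i$, and a polytope $\mathbb U^{\rm s}\subset\operatorname{int}\mathbb U_a$. Given $\Theta=(x,f,A,B,y,C)$, a setpoint $y^{\rm r}$ and weights $Q,R,S\succ0$, consider the quadratic program

$$
\begin{aligned}
\min\quad&\sum_{k=0}^{L-1}\big(\|\hat x_k-x^{\rm s}\|_Q^2+\|\hat u_k-u^{\rm s}\|_R^2\big)+\|y+C(x^{\rm s}-x)-y^{\rm r}\|_S^2\\
\text{s.t.}\quad&\hat x_{k+1}=\hat x_k+T_p\big(f+A(\hat x_k-x)+B\hat u_k\big),\quad \hat x_0=x,\quad \hat x_L=x^{\rm s},\\
&0=f+A(x^{\rm s}-x)+Bu^{\rm s},\quad \hat u_k\in\mathbb U_a,\quad u^{\rm s}\in\mathbb U^{\rm s},
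\end{aligned}\tag{7}
$$

where $\|x\|_Q^2=x^\top Qx$. Let $\mu(\Theta)$ be the first optimal input. The *model-based closed loop* is

$$
\dot z=F(z):=f(z)+G(z)\,\mu(\Theta(z)).\tag{8}
$$

**Algorithm 1 (Adaptive tracking MPC with probing).**

*Offline:* Choose the ingredients of (7), $s$, $\rho$, and the pattern from Lemma 1. Compute $\eta$ from (2) and put $\tau=N\eta$. Take any $\bar u\in\mathbb U_a$ and set $t=0$.

1. Apply $\bar u+ad_N,\dots,\bar u+ad_1$, each for a time $\eta$. Increase $t$ by $\tau$.
2. Compute $\hat\Theta_t$ from (4)–(6).
3. Solve (7), set $\bar u=\mu(\hat\Theta_t)$, and return to step 1.

The window length $N$ and the size of (7) do not grow as $T_s\to0$. The analysis uses only the regularity of $\mu$, so it also covers other laws based on the current linearization.

## 4 Theoretical analysis

After collecting the assumptions (Section 4.1), we analyze Algorithm 1 (Section 4.2). We then locate the smoothness threshold (Section 4.3) and transfer the lower bound to the closed loop (Section 4.4).

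### 4.1 Technical assumptions and definitions

The *depth* of a letter is $1$, and the depth of $[\beta,\beta']$ is one more than the larger depth of $\beta$ and $\beta'$. Let $E_j(x)$ be the span of the vectors $X_\beta(x)$ of depth at most $j$. The spaces $E_1\subseteq E_2\subseteq\cdots$ form the *derived flag* of $X_0,\dots,X_m$.

Let $r(x)$ be the least $j$ with $E_j(x)=\mathbb R^n$. Let $\rho(x)\geq r(x)$ be the least $j$ such that the brackets of length at most $j$ span $\mathbb R^n$ at $x$. A state with $r(x)<\infty$ is *regular* if all $E_j$ have constant dimension near it. Regular states are open and dense in the set where $r$ is finite.

The two indices agree if $r(x)\le2$. They also agree for static feedback linearizable systems. Indeed, the distributions $\mathcal G_j=\operatorname{span}\{\operatorname{ad}_f^kX_i:k<j,\ i\ge1\}$ are then involutive, so induction gives $E_j=\operatorname{span}\{f\}+\mathcal G_j$. For a controllable single-input linear system with $n\ge2$, both indices equal $n-1$ off a hyperplane.

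The positive result needs two assumptions on a compact set $\mathbb X\subset\mathbb R^n$.

**Assumption 1.** We have $s\ge2$, $s>\rho$ and $\|X_i\|_s,\|h\|_s\le M$. The matrix $V(x)=[X_\beta(x)]_\beta$ of the brackets of length at most $\rho$ satisfies $\sigma_{\min}(V(x))\ge\sigma_V>0$ on $\mathbb X$.

The rank condition is the usual accessibility condition. It concerns the system and not the closed-loop data.

**Assumption 2.** For some $\varepsilon_0>0$, the law $\mu$ is well defined and Lipschitz on the $\varepsilon_0$-neighborhood of $\Theta(\mathbb X)$.

By strong regularity [14] and compactness, this holds if, for each $\Theta\in\Theta(\mathbb X)$, problem (7) is feasible, its cost is strictly convex subject to the equality constraints, and its active constraints at the optimum are linearly independent.

The threshold results use the following assumption instead.

**Assumption 3.** The system is smooth. The initial state $\bar x$ is regular, $r:=r(\bar x)\ge2$, and $f(\bar x)+G(\bar x)u\ne0$ for all $u\in\mathbb U$.

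The last condition says that $\bar x$ is not a steady state. The condition $r\ge2$ is automatic if $n>m+1$.

### 4.2 Recovery of the model-based closed loop

**Proposition 1.** *Let Assumption 1 hold. There are $C,\delta_0>0$ such that, if $\delta\le\delta_0$, the input has the form (3), and $x(t)\in\mathbb X$, then*

$$
\|\hat\Theta_t-\Theta(x(t))\|\le C\delta^{s-\rho}.
$$

*Proof.* For $\varphi\in C^1$,

$$
\varphi(x(t'))=\varphi(x(t))+\sum_i\int_t^{t'}u_i(t'')\,(X_i\varphi)(x(t''))\,dt''.
$$

Iterate this identity $q$ times, starting with the identity map $\varphi=\mathrm{id}$. For $|w|=q$, the function $X_w\mathrm{id}$ is Hölder continuous with exponent $s-q+1$. Since the velocity is bounded, we obtain on the window

$$
x(t')=\sum_{|w|\le q}(X_w\mathrm{id})(x(t))\,I_w(t')+O(\eta^{s+1}).
$$

Likewise, $q-1$ iterations give $y(t')=\sum_{|w|<q}(X_wh)(x(t))I_w(t')+O(\eta^s)$. Since $\nu\le\eta^{s+1}$, Lemma 1 and (4) imply

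$$
\begin{aligned}
\|\hat c_w-(X_w\mathrm{id})(x(t))\|&\le C\delta^{s+1-|w|}&&(|w|\le q),\\
\|\hat c^{\,y}_w-(X_wh)(x(t))\|&\le C\delta^{s-|w|}&&(|w|<q).
\end{aligned}\tag{9}
$$

This covers the estimates of $f$ and $G$. For a bracket $\beta$ of length at most $\rho\le q-1$, the operator $X_\beta$ is of first order, and so

$$
X_\beta\mathrm{id}=X_\beta,\qquad X_{\beta0}\mathrm{id}=X_\beta f=Df\,X_\beta,\qquad X_\beta h=Dh\,X_\beta .
$$

By (9), with all functions evaluated at $x(t)$,

$$
\hat V=V+O(\delta^{s+1-\rho}),\quad[\hat c_{\beta0}]_\beta=Df\,\hat V+O(\delta^{s-\rho}),\quad[\hat c^{\,y}_\beta]_\beta=Dh\,\hat V+O(\delta^{s-\rho}).
$$

For small $\delta$ we have $\sigma_{\min}(\hat V)\ge\sigma_V/2$. Multiplying by $\hat V^\dagger$ proves the claim. ∎

Let $\mathbb X_0$ be the set of points at distance at least $\varepsilon_0$ from the complement of $\mathbb X$, and put $\gamma=\min\{1,s-\rho\}$.

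**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) For every $T>0$ there are $C,\delta_0>0$ with the following property. Suppose that $\delta\le\delta_0$ and that the solution $z$ of (8) with $z(0)=x(0)$ stays in $\mathbb X_0$ on $[0,T]$. Then all problems (7) posed by Algorithm 1 up to time $T$ are feasible, the input lies in $\mathbb U$, and*

$$
\|x(t)-z(t)\|\le C\delta^\gamma,\qquad t\in[0,T].
$$

*The constants depend on the system only through its dimensions and the constants in Assumptions 1 and 2.*

*(b) Let $\mathbb K$ be a compact neighborhood of a state $x^{\rm sr}$. Suppose that all solutions of (8) starting in $\mathbb K$ stay in $\mathbb X_0$ and satisfy $\|z(t)-x^{\rm sr}\|\le C_0e^{-\lambda_0t}\|z(0)-x^{\rm sr}\|$ with $\lambda_0>0$. Then there are $C,\lambda_1,\delta_0>0$ such that, for $\delta\le\delta_0$ and $x(0)\in\mathbb K$, Algorithm 1 is always feasible and*

$$
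\|x(t)-x^{\rm sr}\|\le Ce^{-\lambda_1t}\|x(0)-x^{\rm sr}\|+C\delta^\gamma,\qquad t\ge0.
$$

*Proof.* **(a)** Let $t_j=j\tau$, let $\bar u_j$ be the nominal input on $[t_j,t_{j+1})$, and put $\epsilon_j=\|x(t_j)-z(t_j)\|$. The probing has zero mean, and $F$ is Lipschitz on $\mathbb X$. Hence

$$
\begin{aligned}
x(t_{j+1})&=x(t_j)+\tau\big(f(x(t_j))+G(x(t_j))\bar u_j\big)+O(\tau^2),\\
z(t_{j+1})&=z(t_j)+\tau F(z(t_j))+O(\tau^2).
\end{aligned}
$$

In particular, $\epsilon_1\le C\tau$ for every choice of $\bar u_0$.

If $j\ge1$ and $\epsilon_j<\varepsilon_0$, then $x(t_j)\in\mathbb X$. For small $\delta$, Proposition 1 and Assumption 2 show that (7) is feasible and that $\|\bar u_j-\mu(\Theta(x(t_j)))\|\le C\delta^{s-\rho}$. Therefore

$$
\epsilon_{j+1}\le(1+C\tau)\epsilon_j+C\tau\delta^\gamma .
$$

The discrete Gronwall inequality gives $\epsilon_j\le Ce^{CT}\delta^\gamma$ for $t_j\le T$. For small $\delta$ this is below $\varepsilon_0$, which closes the induction. Between the times $t_j$, both trajectories move by $O(\tau)$. The input constraint holds by the choice of $\mathbb U_a$.

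**(b)** Let $\mathbb K$ contain the closed ball of radius $\varepsilon_{\mathbb K}$ around $x^{\rm sr}$. Choose $T>0$ with $C_0e^{-\lambda_0T}\le\min\{1/2,\ \varepsilon_{\mathbb K}/(2\operatorname{diam}\mathbb K)\}$, and let $T'\in[T,T+1]$ be a multiple of $\tau$. For small $\delta$, part (a) on $[0,T+1]$ gives $x(T')\in\mathbb K$ and

$$
\|x(T')-x^{\rm sr}\|\le\tfrac12\|x(0)-x^{\rm sr}\|+C\delta^\gamma .
$$

It also gives $\|x(t)-x^{\rm sr}\|\le C_0\|x(0)-x^{\rm sr}\|+C\delta^\gamma$ on $[0,T']$. Since (a) allows any first nominal input, it applies again from time $T'$. Iteration proves the claim. ∎

Theorem 1 does not require $S$ to be small or $x(0)$ to be near a steady state. It does not assert that the model-based design is stabilizing. It shows that whatever this design achieves is available without a model.

### 4.3 The smoothness threshold

Call an input on $[0,T]$ *everywhere exciting* if the only continuous functions $b_0,\dots,b_m$ with $\sum_{i=0}^m u_ib_i=0$ almost everywhere are zero. An example of arbitrarily small amplitude $a$ is

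$$
u_i(t)=\bar u_i+a\sum_{k\ge1}2^{-k}\,\mathbb 1[t\ge t_{i,k}],\qquad i=1,\dots,m,\tag{10}
$$

where $\bar u\in\operatorname{int}\mathbb U$, and the times $t_{i,k}\in(0,T)$ are pairwise distinct and dense for each $i$. Comparing one-sided limits at $t_{i,k}$ gives $b_i(t_{i,k})=0$. Hence $b_1,\dots,b_m$ vanish, and then so does $b_0$.

**Theorem 2 (Exact data).** *Let Assumption 3 hold. There are $T_0,c,C>0$ such that the following holds for every $T\in(0,T_0]$. Let $x(\cdot)$ be the trajectory from $\bar x$ under an input $u$, and let $\Gamma=x([0,T])$.*

*(a) If $u$ is everywhere exciting, then any $C^r$ vector fields $\tilde X_0,\dots,\tilde X_m$ that generate $x(\cdot)$ under $u$ satisfy $\tilde X_i=X_i$ and $D\tilde X_i=DX_i$ on $\Gamma$.*

*(b) For every input $u$, there is $g:\mathbb R^n\to\mathbb R$ with $\|g\|_r\le C$ such that $g=0$ and $\|Dg\|\ge c$ on $\Gamma$. Thus, for each nonzero $b\in\mathbb R^n$, the $C^{r-1,1}$ drift $f+gb$ generates the same trajectory and has a different Jacobian at every point of $\Gamma$.*

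Part (b) says that every short trajectory lies on a hypersurface whose $C^{r-1,1}$ bound is independent of the input. The proof rests on the following approximate version of the Frobenius theorem.

**Lemma 2.** *Let Assumption 3 hold, and let $\bar\theta\ne0$ be a row vector that annihilates $E_{r-1}(\bar x)$. There is a $C^\infty$ function $\Phi(p,x)$ near $(\bar x,\bar x)$ such that $\Phi(x,x)=0$, the row vector $\theta(p):=D_x\Phi(p,x)|_{x=p}$ satisfies $\theta(\bar x)=\bar\theta$, and*

$$
\Psi_i(p,x):=D_p\Phi(p,x)X_i(p)=O(\|p-x\|^{r-1}),\qquad i=0,\dots,m.\tag{11}
$$

*Proof.* Let $n_j=\dim E_j$, so that $n_{r-1}<n$. Choose a local frame $Y_1,\dots,Y_n$ whose first $n_j$ members span $E_j$ for every $j$, with $\bar\theta Y_i(\bar x)=0$ for $i<n$ and $\bar\theta Y_n(\bar x)=-1$. By regularity and the Leibniz rule, the bracket of two sections of $E_j$ is a section of $E_{j+1}$.

Writing $e^{tY}$ for the flow of $Y$, define

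$$
\Lambda_x(\zeta)=e^{\zeta_1Y_1}\circ\cdots\circ e^{\zeta_nY_n}(x).
$$

By the inverse function theorem, $p=\Lambda_x(\zeta)$ has a $C^\infty$ local solution $\zeta(p,x)=O(\|p-x\|)$. Put $\Phi=\zeta_n$. Then $\Phi(x,x)=0$, and $D_p\Phi(x,x)Y_i(x)$ equals $1$ for $i=n$ and $0$ otherwise. Differentiating $\Phi(x,x)=0$ gives $\theta(x)=-D_p\Phi(x,x)$, so $\theta(\bar x)=\bar\theta$.

We prove by downward induction on $j$ that every $C^\infty$ section $Y$ of $E_j$ satisfies

$$
D_p\Phi(p,x)Y(p)=O(\|\zeta\|^{(r-j)_+}).\tag{12}
$$

This is trivial for $j\ge r$. Let $j<r$. It suffices to treat $Y=Y_i$ with $i\le n_j$. At $p=\Lambda_x(\zeta)$, we have

$$
\partial_{\zeta_i}\Lambda_x=\big((e^{\zeta_1Y_1})_*\cdots(e^{\zeta_{i-1}Y_{i-1}})_*Y_i\big)(p).
$$

Taylor expansion of the right-hand side in $\zeta$, at fixed $p$, yields

$$
\partial_{\zeta_i}\Lambda_x=Y_i(p)+\sum_{1\le|\alpha|<r}\frac{(-\zeta)^\alpha}{\alpha!}\big(\operatorname{ad}_{Y_1}^{\alpha_1}\cdots\operatorname{ad}_{Y_{i-1}}^{\alpha_{i-1}}Y_i\big)(p)+O(\|\zeta\|^r),
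$$

where $\alpha$ ranges over multi-indices with $i-1$ entries. Now apply $D_p\Phi$. The left-hand side gives $\partial\zeta_n/\partial\zeta_i=0$, since $i<n$.

All of $Y_1,\dots,Y_i$ are sections of $E_j$, so the bracket with index $\alpha$ is a section of $E_{j+|\alpha|}$. By the induction hypothesis, its term contributes $O(\|\zeta\|^{|\alpha|+(r-j-|\alpha|)_+})=O(\|\zeta\|^{r-j})$. This proves (12), and the case $j=1$ is (11). ∎

We use Whitney's extension theorem in the following form [16, Ch. VI, Theorem 4]. Let $\Gamma\subset\mathbb R^n$ be closed. Suppose that functions $g^\alpha:\Gamma\to\mathbb R$, $|\alpha|<r$, are bounded by $K$ and satisfy

$$
\Big|g^\alpha(p')-\sum_{|\alpha+\alpha'|<r}g^{\alpha+\alpha'}(p)\frac{(p'-p)^{\alpha'}}{\alpha'!}\Big|\le K\|p'-p\|^{r-|\alpha|},\qquad p,p'\in\Gamma.\tag{13}
$$

Then there is $g$ with $\partial^\alpha g=g^\alpha$ on $\Gamma$ and $\|g\|_r\le CK$, where $C$ depends only on $n$ and $r$.

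*Proof of Theorem 2.* The compact convex set $f(\bar x)+G(\bar x)\mathbb U$ does not contain $0$. Hence there are a row vector $\ell$ and a closed ball $\Omega$ around $\bar x$ with

$$
\ell\,(f(x)+G(x)u)\ge1\qquad\text{for }x\in\Omega,\ u\in\mathbb U.\tag{14}
$$

Fix $\Phi$ from Lemma 2. Shrink $\Omega$ so that (11) holds near $\Omega\times\Omega$, and so that $\|\theta\|\ge c$, $r(x)\le r$ and $\rho(x)\le\rho(\bar x)$ on $\Omega$. Choose $T_0$ such that all trajectories from $\bar x$ stay in $\Omega$ on $[0,T_0]$.

**(a)** We claim that if $\varphi\in C^j$ vanishes on $\Gamma$, then so does $X_\beta\varphi$ for every bracket of depth at most $j$.

For $j=1$, differentiating $\varphi(x(t))=0$ gives $\sum_iu_i\,(X_i\varphi)(x(t))=0$ almost everywhere, and excitation proves the claim. For the induction step, let $\varphi\in C^{j+1}$, and let $\beta,\beta'$ have depth at most $j$. The functions $X_\beta\varphi$ and $X_{\beta'}\varphi$ are $C^j$ and vanish on $\Gamma$. Applying the hypothesis to them shows that $X_\beta X_{\beta'}\varphi-X_{\beta'}X_\beta\varphi$ vanishes on $\Gamma$.

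Since $E_r=\mathbb R^n$ on $\Gamma$, every $C^r$ function that vanishes on $\Gamma$ has zero derivative there. Equality of the trajectories gives $\sum_iu_i(\tilde X_i-X_i)(x(t))=0$ almost everywhere. Thus $\tilde X_i-X_i$ vanishes on $\Gamma$, and so does its derivative.

**(b)** Define $g^\alpha(p)=\partial_x^\alpha\Phi(p,x)|_{x=p}$ for $p\in\Gamma$ and $|\alpha|<r$. By (11), the $x$-derivatives of $\Psi_i$ of order below $r-1$ vanish at $x=p$. Taylor's theorem therefore gives

$$
\partial_x^\alpha\Psi_i(p,x)=O(\|p-x\|^{r-1-|\alpha|}),\qquad|\alpha|<r.
$$

Let $p=x(t)$ and $p'=x(t')$. By (14), $|t-t'|\le C\|p-p'\|$. The arc between the two points thus stays within $C\|p-p'\|$ of $p'$, and

$$
g^\alpha(p')-\partial_x^\alpha\Phi(p,p')=\int_t^{t'}\sum_iu_i(t'')\,\partial_x^\alpha\Psi_i(x(t''),p')\,dt''=O(\|p-p'\|^{r-|\alpha|}).
$$

Expanding $\partial_x^\alpha\Phi(p,\cdot)$ at $p$ now gives (13), with $K$ independent of $u$ and $T$. The extension $g$ satisfies $g=0$ and $Dg=\theta$ on $\Gamma$. ∎

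**Remark 1.** For derivatives of order $j\geq1$, the threshold lies between $C^{r+j-2,1}$ and $C^{r+j-1}$. In (a), apply the argument to successive partial derivatives. In (b), replace $\Phi$ by $\Phi^j$. Then (11) holds with exponent $r+j-2$, and the extension has $D^jg=j!\,\theta^{\otimes j}$ on $\Gamma$. Identification along a trajectory therefore loses exactly $r-1$ derivatives.

We turn to sampled data. In the spirit of data informativity [19], we measure how much the models that explain the data can disagree. Fix $\varepsilon>0$ and a horizon $T\in T_s\mathbb N$. For an input $u$, let

$$
\mathcal R(u)=\sup\|D\tilde f(x(T))-Df(x(T))\|.
$$

The supremum runs over all vector fields with $\|\tilde X_i-X_i\|_s\le\varepsilon$ whose trajectory $\tilde x$ from $\bar x$ under $u$ satisfies $\|\tilde x-x\|\le\nu$ at all sampling times in $[0,T]$.

**Theorem 3 (Sampled data).** *Let Assumption 3 hold, and let $s\ge2$, $\varepsilon>0$ and $T\in(0,T_0/2]$. There are $c,C,\delta_0>0$ such that the following holds for $\delta\le\delta_0$ with $T\in T_s\mathbb N$.*

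*(a) Every input satisfies $\mathcal R(u)\ge c\,\delta^{(s-r)_+}$.*

*(b) If $s>r$ and $u$ is the sampled-and-held version of (10), then $\mathcal R(u)\to0$ as $\delta\to0$.*

*(c) If $s>\rho=\rho(\bar x)$ and $u$ has the form (3) with $t=T$, then $\mathcal R(u)\le C\delta^{s-\rho}$.*

*In particular, $\inf_u\mathcal R(u)\to0$ if and only if $s>r$. If $s>r=\rho$, this infimum has order $\delta^{s-r}$.*

For (a), we smooth the function $g$ from Theorem 2 and then repair the trajectory between samples.

**Lemma 3.** *Let Assumption 3 hold, let $s\geq2$ and $T\le T_0/2$, and let $b$ be a unit vector. There are $C,\delta_0>0$ with the following property. For $\delta\le\delta_0$, $\varepsilon_1\in(0,1]$ and any input, put $\lambda=\varepsilon_1\eta^{(s-r)_+}$. Then there is a smooth $\Delta:\mathbb R^n\to\mathbb R^n$ such that*

1. *$\|\Delta\|_s\le C\varepsilon_1$;*
2. *$\|\Delta\|\le C\lambda\eta^r$ and $\|D\Delta-\lambda b\theta\|\le C\lambda\eta^{r-1}$ on $x([0,T])$;*
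3. *the trajectory $\tilde x$ for the drift $f+\Delta$ satisfies $\|\tilde x-x\|\le C\lambda\eta^{r+1}$ on $[0,T]$, and $\tilde x=x$ at the multiples of $\eta$ in this interval.*

*Proof.* **1) Construction.** Let $\eta\le\min\{1,T_0/2\}$. Extend the input to $[0,T_0]$ and take $g$ from Theorem 2(b). Let $g_\eta$ be its convolution, at scale $\eta$, with a $C_c^\infty$ kernel of integral one whose moments of orders $1,\dots,r-1$ vanish. Since $\|g\|_r\le C$, Taylor's theorem and differentiation of the kernel give

$$
|g_\eta-g|\le C\eta^r,\qquad\|Dg_\eta-Dg\|\le C\eta^{r-1},\qquad|\partial^\alpha g_\eta|\le C_\alpha\eta^{-(|\alpha|-r)_+}.
$$

Put $\ell_j=\ell x(j\eta)$ for $j\le J=\lceil T/\eta\rceil$. By (14), $\eta\le\ell_{j+1}-\ell_j\le C\eta$. Fix a nonzero smooth $\chi:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$, and set

$$
\chi_j(x)=\chi\Big(\frac{\ell x-\ell_j}{\ell_{j+1}-\ell_j}\Big),\qquad\Delta=\lambda g_\eta b+\sum_{j=0}^{J-1}\chi_jv_j .
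$$

The vectors $v_j$ will satisfy $\|v_j\|\le K\lambda\eta^r$ for a constant $K$.

The $\chi_j$ have disjoint supports, so $\|\partial^\alpha\Delta\|\le C_\alpha\lambda\eta^{-(|\alpha|-r)_+}$ everywhere. Interpolating between consecutive orders gives $\|\Delta\|_s\le C\lambda\eta^{-(s-r)_+}$, which is claim 1. Claim 2 follows because $g=0$ and $Dg=\theta$ on the trajectory.

**2) Choice of $v_j$.** For $\|v\|\le K\lambda\eta^r$, let $x^v$ be the solution on $[j\eta,(j+1)\eta]$ for the drift $f+\lambda g_\eta b+\chi_jv$, starting from $x(j\eta)$. If $K\eta\le1$, the right-hand side has a Lipschitz constant $C_1$ independent of $K$. Along $x(\cdot)$ we have $|g_\eta|\le C_2\eta^r$. For small $\eta$, Gronwall's inequality gives

$$
\|x^v-x\|\le2(C_2+K)\lambda\eta^{r+1}.\tag{15}
$$

Integrating the difference of the two differential equations yields

$$
(x^v-x)((j+1)\eta)=m_jv+H(v),\qquad m_j=\int_{j\eta}^{(j+1)\eta}\chi_j(x(t))\,dt\ge c_0\eta,
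$$

where $H$ is continuous and

$$
\|H(v)\|\le\big(C_2+2C_1(C_2+K)\eta\big)\lambda\eta^{r+1}.
$$

The bound on $m_j$ holds because $\ell x(t)$ crosses $[\ell_j,\ell_{j+1}]$ at bounded speed.

Take $K=2C_2/c_0$. For small $\eta$, the map $v\mapsto-H(v)/m_j$ sends the ball $\|v\|\le K\lambda\eta^r$ into itself. Brouwer's theorem provides a fixed point $v_j$, for which $x^{v_j}$ ends at $x((j+1)\eta)$.

By (15), $\ell x^{v_j}$ stays within $\eta/4$ of $[\ell_j,\ell_{j+1}]$ for small $\eta$, so the other bumps vanish along this arc. The arcs therefore concatenate to the trajectory for $f+\Delta$, which proves claim 3. ∎

*Proof of Theorem 3.* **(a)** Apply Lemma 3 with $\varepsilon_1$ so small that $\|\Delta\|_s\le\varepsilon$. If $\eta=T_s$, the samples of $\tilde x$ and $x$ coincide. Otherwise $\nu=\delta^{s+1}$, and $\|\tilde x-x\|\le C\varepsilon_1\eta^{s+1}\le\nu$ after a further reduction of $\varepsilon_1$ that is independent of $\delta$. Claim 2 now gives $\mathcal R(u)\ge\lambda(c-C\eta^{r-1})$, which proves (a) because $r\ge2$.

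**(b)** Suppose the claim fails. Then there is a sequence $\delta\to0$ with admissible models whose Jacobian errors stay bounded away from zero. Since $s>r$, the Arzelà–Ascoli theorem gives a subsequence that converges in $C^r$ on compact sets.

The inputs converge to (10) in $L^1$. By Gronwall's inequality, the true and the model trajectories converge uniformly to the trajectories of the true and the limit system under (10). Their distance is at most $\nu+CT_s\to0$, so these limits coincide. By Theorem 2(a), the Jacobian errors tend to zero, a contradiction.

**(c)** The samples of $x$ are valid state measurements for the true system and for every admissible model. Compute $\hat V$ and $\hat A$ from them. By (9), $\hat V$ is $O(\delta^{s+1-\rho})$-close to the bracket matrices of both systems at their respective final states. For small $\delta$, both matrices therefore have $\sigma_{\min}\ge c$.

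Proposition 1 shows that $\hat A$ is $O(\delta^{s-\rho})$-close to both $Df(x(T))$ and $D\tilde f(\tilde x(T))$. The latter differs from $D\tilde f(x(T))$ by $O(\nu)$. ∎

Part (a) holds for every input, and hence for every deterministic adaptive experiment. The two systems in its proof can produce identical measurements, so no estimator is accurate for both. For $s>r=\rho$, the estimator (4)–(6) thus has the optimal worst-case order, even among nonlinear estimators that use all samples on $[0,T]$.

### 4.4 A lower bound for the closed loop

A *controller* is any deterministic rule that selects the $\mathbb U$-valued input on each sampling interval from the measurements received so far. It may know $G$, $h$, the nominal drift $f$ and all constants.

**Theorem 4.** *Let Assumption 3 hold, and let $\mu$ be $C^1$ near $\Theta(\bar x)$. Suppose that*

$$
b_\mu:=G(\bar x)\,\frac{\partial\mu}{\partial A}(\Theta(\bar x))[b\bar\theta]\ne0\tag{16}
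$$

*for a unit vector $b$ and a row vector $\bar\theta$ that annihilates $E_{r-1}(\bar x)$. For $s\ge2$, $\varepsilon>0$ and sufficiently small $T>0$, there are $c,\delta_0>0$ with the following property. For $\delta\le\delta_0$ and every controller, there are a smooth drift $\tilde f$ with $\|\tilde f-f\|_s\le\varepsilon$ and admissible measurement errors such that*

$$
\max_{t\in[0,T]}\|\tilde x(t)-\tilde z(t)\|\ge c\,\delta^{(s-r)_+}.
$$

*Here $\tilde x$ and $\tilde z$ are the trajectories from $\bar x$ for the drift $\tilde f$, under the controller and under the model-based law, respectively.*

*Proof.* Run the controller on the nominal system without measurement errors, and denote the result by $u$ and $x$. Apply Lemma 3 with the given $b$ and $\bar\theta$.

As in the proof of Theorem 3(a), for small $\varepsilon_1$ we have $\|\Delta\|_s\le\varepsilon$, and the differences $x-\tilde x$ and $h(x)-h(\tilde x)$ at the sampling times are admissible errors for the drift $f+\Delta$. With these errors, induction over the samples shows that the controller sees the same data. It thus applies $u$ and produces $\tilde x$.

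Let $F,\tilde F$ be the vector fields (8) for $f$ and $f+\Delta$, with solutions $z,\tilde z$. For small $\varepsilon_1$, they are uniformly Lipschitz on a fixed ball around $\bar x$. For small $T$, all four trajectories stay in this ball. Along $x(\cdot)$, the two linearizations differ by $\lambda b\theta$ in the entry $A$, up to $O(\lambda\eta)$. The mean value theorem and (16) give

$$
\|(\tilde F-F)(x(t))-\lambda b_\mu\|\le\tfrac12\lambda\|b_\mu\|,\qquad t\in[0,T],
$$

provided that $T$, $\varepsilon_1$ and $\delta$ are small.

Let $d$ be the larger of $\max_t\|x-z\|$ and $\max_t\|\tilde x-\tilde z\|$. Both $z$ and $\tilde z$ stay within $d+C\lambda\eta$ of $x$. Consequently,

$$
2d+C\lambda\eta\ \ge\ \|\tilde z(T)-z(T)\|=\Big\|\int_0^T\big(\tilde F(\tilde z)-F(z)\big)dt\Big\|\ \ge\ \tfrac12\lambda T\|b_\mu\|-C(d+\lambda\eta).
$$

For small $\delta$ this forces $d\ge c\lambda$. One of the drifts $f$ and $f+\Delta$ therefore has the claimed property. ∎

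**Corollary 1.** *In the setting of Theorem 4, let $\rho(\bar x)=r$, and let $\varepsilon$ and $T$ be small. Consider the smallest worst-case deviation from the model-based closed loop that a controller can achieve over the drifts with $\|\tilde f-f\|_s\le\varepsilon$. It tends to zero with $\delta$ if and only if $s>r$. For $r<s\le r+1$, it has order $\delta^{s-r}$, and Algorithm 1 attains this order.*

*Proof.* Theorem 4 gives the lower bounds. For $s>r$ and small $\varepsilon$, Assumptions 1 and 2 hold uniformly over these drifts on a small ball around $\bar x$. Theorem 1(a) then gives the upper bound. ∎

## 5 Example

Consider the triple integrator

$$
\dot x_1=u,\qquad\dot x_2=x_1,\qquad\dot x_3=x_2,\qquad y=x_3,\qquad\mathbb U=[-3,3],
$$

starting from $\bar x=(0,v,0)$ with speed $v>0$. Here $E_1(\bar x)=\operatorname{span}\{e_1,e_3\}$ and $[X_0,X_1]=-e_2$. Assumption 3 holds with $r=\rho=2$, and we may take $\bar\theta=e_2^\top$.

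The hidden hypersurface is explicit. On any time interval with $x_2\ge v/2$ and $x_1^2\le v/2$, the trajectory satisfies $x_2=\phi(x_3)$, where

$$
\phi'=\frac{x_1}{x_2},\qquad|\phi''|=\Big|\frac u{x_2^2}-\frac{x_1^2}{x_2^3}\Big|\le\frac{16}{v^2}.
$$

Extend $\phi$ affinely. The function $g(x)=\frac{\kappa v^2}{16}(x_2-\phi(x_3))$ has a $\kappa$-Lipschitz gradient and vanishes on the trajectory. If only a curvature bound $\kappa$ is known, the entries of $\partial f/\partial x_2$ are therefore uncertain by $\kappa v^2/16$, even with exact continuous measurements on this interval. Slow motion reduces this ambiguity, whereas faster sampling does not.

To verify (16), take $v=1$ and choose in (7)

$$
T_p=1,\quad L=3,\quad Q=I,\quad R=S=1,\quad y^{\rm r}=1,\quad\mathbb U_a=[-2,2],\quad\mathbb U^{\rm s}=[-1,1].
$$

Replace $A$ by $A+\lambda e_1e_2^\top$. The equality constraints leave only $\xi=\hat u_0$ free, and they give

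$$
\hat x_1=(\xi,1,1),\quad\hat x_2=(-1-\xi,\,1+\xi,\,2),\quad x^{\rm s}=(0,0,3+\xi),\quad u^{\rm s}=\lambda.
$$

The cost is

$$
2+(3+\xi)^2+\xi^2+2(2+\xi)^2+3(1+\xi)^2+(\xi-\lambda)^2+(1+2\xi+\lambda)^2+(1-\lambda)^2(1+\xi)^2,
$$

with minimizer

$$
\xi=-1-\frac{\lambda}{12+(1-\lambda)^2}.
$$

At $\lambda=0$, the optimal inputs are $(-1,1,0)$, so no inequality constraint is active. The equality constraints are independent and the reduced cost is strictly convex. Hence $\mu$ is $C^\infty$ near $\Theta(\bar x)$, and $b_\mu=-e_1/13\neq0$.

Corollary 1 now applies. With only a curvature bound ($s=2$), no deterministic controller can guarantee to reproduce this MPC as $T_s\to0$, even without noise. With a bound on the third derivatives ($s=3$), Algorithm 1 reproduces it with the optimal error $O(\max\{T_s,\nu^{1/4}\})$.

## 6 Conclusion

Away from steady state, the feasibility of online linear identification is governed by the derived flag of the system. Near regular states of a smooth system, sampled data can determine the Jacobian exactly when the smoothness order exceeds the derived length $r$. Under a curvature bound alone, this is impossible whenever $n>m+1$, so fast sampling cannot replace the slow motion used in [3, 17]. With smoothness order above $\rho$, least squares and a quadratic program recover the model-based closed loop at its own speed.

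The results have several limitations. They require state measurements and small $\delta$, so they do not replace the slow-motion analysis at a given coarse sampling period. The number of regressors grows exponentially with $s$, and the probing does not decay. The lower bounds are worst-case statements about deterministic controllers. Finally, for systems with $r<\rho$, the identification threshold is settled, but the optimal rate and closed-loop recovery for $r<s\le\rho$ remain open.
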